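# A Short Proof that Clamping Improves L-FIELD

Claude

*Autonomous unpublished manuscript*

## Abstract

The partition function of a discrete model is usually intractable, and a common way to sharpen a bound on it is to fix a variable and bound each resulting model separately. Zhao, Djolonga, Tschiatschek and Krause proved that this never worsens the L-FIELD upper bound for log-supermodular models, whether binary or multi-label. We give a short, self-contained proof of their theorem, with no derivatives, exchange capacities or duality. It rests on the fact that the zeros of a non-negative submodular function are closed under union and intersection. For binary models, the argument also shows exactly when the improvement is strict. For completeness, we include short proofs of their two companion results, on the L-FIELD lower bound and on Perturb-and-MAP.

## 1 Introduction

Let $V=\{1,\dots,n\}$. An *energy* $F\colon 2^V\to\mathbb R$ defines the distribution $P(A)=e^{-F(A)}/\mathcal Z(F)$, with *partition function* $\mathcal Z(F)=\sum_{A\subseteq V}e^{-F(A)}$. Evaluating this sum is #P-hard in general [1], so one looks for bounds on it. The model is *log-supermodular* if $F$ is submodular, that is, if $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$ for all $A,B\subseteq V$. For such models, both L-FIELD [2] and Perturb-and-MAP [3, 4] obtain bounds by solving tractable optimization problems.

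*Clamping* the variable $i$ produces two energies on $V\setminus\{i\}$,
$$F_{+i}(A)=F(A\cup\{i\}),\qquad F_{-i}(A)=F(A).$$
They are submodular whenever $F$ is, and every set function satisfies
$$\mathcal Z(F)=\mathcal Z(F_{+i})+\mathcal Z(F_{-i}).\tag{1}$$
One would like to know that approximating the two terms separately is at least as good as approximating their sum. Weller and Jebara [5] proved this for the Bethe approximation of attractive binary pairwise models, and Weller and Domke [6] for the mean-field and tree-reweighted bounds. Zhao et al. [7] proved it for L-FIELD and Perturb-and-MAP. Our subject is their main theorem, on the L-FIELD upper bound [7, Theorems 2.1 and 6.1].

We know of two earlier routes to that theorem. The proof in [7] splits the objective into one term per label and shows that each term has a minimizer on a particular face of the base polytope. To do so it compares partial derivatives, introduces exchange capacities, and analyzes an iterative exchange procedure through its tight sets. It then identifies the face with the base polytope of a contraction.

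The second route uses the later paper [8], where the same authors prove the clamping inequality for the bound given by the infinite Rényi divergence. To return from that bound to L-FIELD, one needs the equivalence of the two, which Djolonga and Krause established for binary log-supermodular models [9, Lemma 1 and Theorem 3]. On this route the difficulty lies in the equivalence.

Our proof shares with the second route the idea of comparing against all affine lower bounds on the energy. The simplification is that we raise any such bound, *pointwise*, to one that comes from the base polytope. This takes a single pass over the variables and never looks at the objective, so it handles binary and multi-label models alike. Of the ingredients of [7] listed above, only the closure property of tight sets remains. The equivalence in [9] becomes a consequence of the proof.

## 2 Clamping with L-FIELD

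Call a set function *affine* if it has the form $m(A)=c+s(A)$, where $s(A)=\sum_{j\in A}s_j$. For a submodular $G\colon 2^W\to\mathbb R$, put
$$\mathcal B(G)=\{m\text{ affine}\;:\; m\le G,\ \ m(\emptyset)=G(\emptyset),\ \ m(W)=G(W)\}.$$
If $G(\emptyset)=0$, this is the *base polytope* $B(G)$. In general it consists of the functions $G(\emptyset)+s$ with $s\in B(G-G(\emptyset))$, which saves us from renormalizing after each clamp. The L-FIELD upper bound is
$$\widehat{\mathcal Z}_U(G)=\min_{m\in\mathcal B(G)}\mathcal Z(m)=e^{-G(\emptyset)}\min_{s\in B(G-G(\emptyset))}\ \prod_{j\in W}(1+e^{-s_j}).\tag{2}$$
As in the appendix of [7], the symbol $\widehat{\mathcal Z}_U$ denotes the bound on $\mathcal Z$ and not its logarithm.

**Theorem 2.1** ([7]). *If $F$ is submodular and $i\in V$, then*
$$\mathcal Z(F)\le\widehat{\mathcal Z}_U(F_{+i})+\widehat{\mathcal Z}_U(F_{-i})\le\widehat{\mathcal Z}_U(F).$$

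The whole proof is in §6.1. Clamping an optimal $m$ gives affine lower bounds on $F_{+i}$ and $F_{-i}$ whose partition functions add up to $\widehat{\mathcal Z}_U(F)$. They may fail to be feasible in (2), but Lemma 6.1 raises them until they are, and raising an energy lowers its partition function. Applying the theorem repeatedly covers any number of clamps, chosen adaptively or not. We treat multi-label models in §6.2 and the lower bound of [2] in §6.3.

**Which variables help.** The selection heuristics of [7] prefer variables with a large *range*
$$r_i=\big(F(\{i\})-F(\emptyset)\big)-\big(F(V)-F(V\setminus\{i\})\big)\ge0.$$
Because our comparison is pointwise, it also relates the range to the *gain* $\Delta_i=\widehat{\mathcal Z}_U(F)-\widehat{\mathcal Z}_U(F_{+i})-\widehat{\mathcal Z}_U(F_{-i})$. The following is proved in §6.4.

**Proposition 2.2.** *If $F$ is submodular, then $\Delta_i\ge r_i\min\{e^{-F(\{i\})},e^{-F(V\setminus\{i\})}\}$. Moreover, $\Delta_i=0$ if and only if $r_i=0$.*

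## 3 Clamping with Perturb-and-MAP

Let $z_1,\dots,z_n$ be independent standard logistic variables. The Perturb-and-MAP bound is defined by
$$\log\widehat{\mathcal Z}_P(F)=\mathbb E\Big[\max_{A\subseteq V}\big(z(A)-F(A)\big)\Big].$$

**Theorem 3.1** ([7, 10]). *For every $F\colon2^V\to\mathbb R$ and $i\in V$,*
$$\mathcal Z(F)\le\widehat{\mathcal Z}_P(F_{+i})+\widehat{\mathcal Z}_P(F_{-i})\le\widehat{\mathcal Z}_P(F).$$

This result already has a very short proof, which moves an expectation inside a maximum. That argument is due to Hazan and Jaakkola [4] and Hazan, Maji and Jaakkola [10], and Balog et al. [11] extend the result to related bounds. We reproduce it in §6.5 and claim no simplification of it.

## 4 Example

A single edge shows how the proof works. Let $V=\{1,2\}$, with $F(\emptyset)=F(V)=0$ and $F(\{1\})=F(\{2\})=w>0$. Then $B(F)=\{(t,-t):|t|\le w\}$, the optimum in (2) is $m=0$, and $\widehat{\mathcal Z}_U(F)=4$.

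Clamp variable 1. On $(\emptyset,\{2\})$, the energy $F_{-1}$ takes the values $(0,w)$, so we can raise $m_{-1}=0$ by $w$ where element 2 is *present*. The energy $F_{+1}$ takes the values $(w,0)$, so we can raise $m_{+1}=0$ by $w$ where element 2 is *absent*. The bound drops to $2+2e^{-w}=\mathcal Z(F)$. These two kinds of move are all that the general proof uses.

## 5 Conclusion

Every affine lower bound on a submodular energy lies below one from the base polytope. This fact has a one-paragraph proof, and the clamping theorem for the L-FIELD upper bound follows from it directly, for any number of labels.

## 6 Appendix

No proof below relies on a cited result.

### 6.1 Proof of Theorem 2.1

**Lemma 6.1.** *If $G\colon2^W\to\mathbb R$ is submodular and $m\le G$ is affine, then some $m'\in\mathcal B(G)$ satisfies $m'\ge m$.*

*Proof.* If $W=\emptyset$, take $m'=G$. Otherwise, call a set *tight* if the current lower bound equals $G$ there. Go once through the half-cubes $H=\{A:j\in A\}$ and $H=\{A:j\notin A\}$, for $j\in W$, and at each one update
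$$m\ \leftarrow\ m+\delta\,\mathbf 1_H,\qquad \delta=\min_{A\in H}\big(G(A)-m(A)\big)\ge0 .$$
Since $\mathbf 1_H$ is affine, $m$ remains an affine lower bound on $G$. The update leaves a tight set in $H$, and tight sets stay tight because $m$ never decreases. So for the final function $m'$, every $j$ belongs to some tight set and is missing from another. In other words, the tight sets have union $W$ and intersection $\emptyset$. Now $D=G-m'$ is non-negative and submodular, so for tight $A$ and $B$ the inequality
$$D(A\cup B)+D(A\cap B)\le D(A)+D(B)=0$$
makes $A\cup B$ and $A\cap B$ tight. Hence $W$ and $\emptyset$ are tight. □

The minimum in (2) is therefore attained. Indeed, the lemma applied to the constant $\min G$ shows that the closed set $\mathcal B(G)$ is non-empty, and it is bounded because $G(W)-G(W\setminus\{j\})\le s_j\le G(\{j\})-G(\emptyset)$.

*Proof of Theorem 2.1.* Every $m\le G$ has $\mathcal Z(m)\ge\mathcal Z(G)$, so the first inequality follows from (1). For the second, let $m$ attain $\widehat{\mathcal Z}_U(F)$. The functions $m_{\pm i}$ are affine and satisfy $m_{\pm i}\le F_{\pm i}$, so the lemma gives $m^{\pm}\in\mathcal B(F_{\pm i})$ with $m^\pm\ge m_{\pm i}$. Then
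$$\widehat{\mathcal Z}_U(F_{+i})+\widehat{\mathcal Z}_U(F_{-i})\le\mathcal Z(m^+)+\mathcal Z(m^-)\le\mathcal Z(m_{+i})+\mathcal Z(m_{-i})=\mathcal Z(m)=\widehat{\mathcal Z}_U(F).\tag{3}$$
□

**Relation to known results.** The statement of Lemma 6.1 is a special case of Frank's sandwich theorem [12], in the form with prescribed values at $\emptyset$ and $W$ given in [13, Theorem 5.1]. Our proof is a two-sided version of the textbook argument that every vector of the submodular polyhedron lies below a base [14, 15]. That argument uses only the half-cubes $\{A:j\in A\}$, and adding their complements is what repairs the constant term. A single update is the familiar projection of costs onto a unary term [16].

The lemma also shows that (2) is the minimum of $\mathcal Z(m)$ over *all* affine $m\le G$. This recovers the equivalence in [9]: for $Q(A)\propto e^{-s(A)}$ we have $\max_A P(A)/Q(A)=\mathcal Z(m)/\mathcal Z(F)$, where $m=s+\min(F-s)$ is the largest affine lower bound on $F$ with linear part $s$.

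### 6.2 Multi-label Models

We use the setting of [17] and [7, §6.1]. The ground set $V$ is the disjoint union of blocks $V_1,\dots,V_N$, where $V_i$ holds the labels of variable $i$, and $F\colon2^V\to\mathbb R$ is submodular. Let $M$ be the family of sets with exactly one element in each block. In this subsection,
$$\mathcal Z(F)=\sum_{A\in M}e^{-F(A)},\qquad\widehat{\mathcal Z}_U(F)=\min_{m\in\mathcal B(F)}\sum_{A\in M}e^{-m(A)}.$$
Fix a variable $k$ and let $M_{-k}=\{A\setminus V_k:A\in M\}$. For a label $v\in V_k$, the clamped bound is
$$\widehat{\mathcal Z}_U(F_{+v})=\min_{m\in\mathcal B(F_{+v})}\sum_{A\in M_{-k}}e^{-m(A)}.$$
For $m=c+s$, these sums factor as $e^{-c}\prod_i\sum_{u\in V_i}e^{-s_u}$, with the product over all $i$ or over $i\ne k$, respectively. This is the form in which they appear in [7].

**Theorem 6.2** ([7, Theorem 6.1]). $\ \mathcal Z(F)\le\sum_{v\in V_k}\widehat{\mathcal Z}_U(F_{+v})\le\widehat{\mathcal Z}_U(F)$.

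*Proof.* Let $m$ attain $\widehat{\mathcal Z}_U(F)$. Every member of $\mathcal B(F_{+v})$ lies below $F_{+v}$, and by Lemma 6.1 some member lies above $m_{+v}$. Hence
$$\sum_{A\in M_{-k}}e^{-F(A\cup\{v\})}\le\widehat{\mathcal Z}_U(F_{+v})\le\sum_{A\in M_{-k}}e^{-m(A\cup\{v\})}.$$
Sum over $v\in V_k$. □

The proof is unchanged if clamping also removes the other labels of variable $k$ from the ground set.

### 6.3 The Lower Bound in Binary Models

For $G\colon2^W\to\mathbb R$ and $j\in W$, define the worst-case costs of adding and of deleting $j$,
$$u_j=\max_{A\not\ni j}\big(G(A\cup\{j\})-G(A)\big),\qquad d_j=\max_{A\not\ni j}\big(G(A)-G(A\cup\{j\})\big).$$
Put $c_G(X,A)=u(A\setminus X)+d(X\setminus A)$. Passing from $X$ to $A$ one element at a time gives
$$G(A)\le G(X)+c_G(X,A).\tag{4}$$
For submodular $G$ we have $u_j=G(\{j\})-G(\emptyset)$ and $d_j=G(W\setminus\{j\})-G(W)$. The lower bound studied in [7, §6.2] is therefore
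$$\widehat{\mathcal Z}_L(G)=\max_{X\subseteq W}e^{-G(X)}\prod_{j\in X}(1+e^{-d_j})\prod_{j\notin X}(1+e^{-u_j})=\max_{X\subseteq W}\sum_{A\subseteq W}e^{-G(X)-c_G(X,A)}.$$

**Theorem 6.3** ([7, Theorem 6.4]). $\ \widehat{\mathcal Z}_L(F)\le\widehat{\mathcal Z}_L(F_{+i})+\widehat{\mathcal Z}_L(F_{-i})\le\mathcal Z(F)$.

*Proof.* The second inequality follows from (4) and (1). For the first, let $X$ attain $\widehat{\mathcal Z}_L(F)$ and put $Y=X\setminus\{i\}$. Take $C\in\{\emptyset,\{i\}\}$ and let $G(A)=F(A\cup C)$ for $A\subseteq V\setminus\{i\}$. The costs for $G$ are maxima over fewer sets than those for $F$, so they are no larger. Together with (4) for $F$, this gives
$$G(Y)+c_G(Y,A)\le F(X)+c_F(X,Y\cup C)+c_F(Y\cup C,A\cup C)=F(X)+c_F(X,A\cup C).$$
The equality holds because the first move changes at most the element $i$, and the second changes only other elements. Thus $\widehat{\mathcal Z}_L(G)\ge\sum_{A\subseteq V\setminus\{i\}}e^{-F(X)-c_F(X,A\cup C)}$. Add these inequalities for the two choices of $C$. □

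### 6.4 Proof of Proposition 2.2

*Proof.* The second inequality in (3) holds term by term, so $\Delta_i$ is at least the decrease in any two of its terms. We choose the terms with $m^+(\emptyset)=F(\{i\})$ and $m^-(V\setminus\{i\})=F(V\setminus\{i\})$. Writing $\alpha=(F-m)(\{i\})\ge0$ and $\beta=(F-m)(V\setminus\{i\})\ge0$, we get
$$\Delta_i\ge e^{-F(\{i\})}(e^\alpha-1)+e^{-F(V\setminus\{i\})}(e^\beta-1).$$
Since $m(\{i\})+m(V\setminus\{i\})=m(\emptyset)+m(V)=F(\emptyset)+F(V)$, we have $\alpha+\beta=r_i$. The claimed bound now follows from $e^x-1\ge x$. In particular, $r_i>0$ implies $\Delta_i>0$.

Suppose that $r_i=0$. By submodularity, every increment $F(A\cup\{i\})-F(A)$ with $i\notin A$ lies between the two increments that define $r_i$. So $F_{+i}=F_{-i}+b$ for a constant $b$. If $g$ attains $\widehat{\mathcal Z}_U(F_{-i})$, then $A\mapsto g(A\setminus\{i\})+b\,\mathbf 1[i\in A]$ belongs to $\mathcal B(F)$. Therefore
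$$\widehat{\mathcal Z}_U(F)\le(1+e^{-b})\,\widehat{\mathcal Z}_U(F_{-i})=\widehat{\mathcal Z}_U(F_{-i})+\widehat{\mathcal Z}_U(F_{+i}),$$
and Theorem 2.1 gives $\Delta_i=0$. □

### 6.5 Proof of Theorem 3.1

*Proof (after [4, 10]).* For real $p,q$ and a standard logistic variable $z$,
$$\mathbb E\max\{p,q+z\}=p+\int_{p-q}^\infty\frac{dt}{1+e^t}=\log(e^p+e^q).$$
Let $U_\pm=\max_{A\subseteq V\setminus\{i\}}\big(z(A)-F_{\pm i}(A)\big)$. The pair $(U_-,U_+)$ is independent of $z_i$, so Jensen's inequality, applied conditionally on $z_i$, gives
$$\log\widehat{\mathcal Z}_P(F)=\mathbb E\max\{U_-,U_++z_i\}\ge\mathbb E\max\{\mathbb EU_-,\mathbb EU_++z_i\}=\log\big(\widehat{\mathcal Z}_P(F_{-i})+\widehat{\mathcal Z}_P(F_{+i})\big).$$
This is the second inequality. On the empty ground set $\widehat{\mathcal Z}_P=\mathcal Z$, so this inequality and (1) yield $\mathcal Z\le\widehat{\mathcal Z}_P$ by induction on $n$. Applying that to $F_{\pm i}$ gives the first inequality. □
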